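\documentclass[amsmath,amssymb]{revtex4}

\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1.}\ }{\hfill$\square$\par\medskip}

\def\txi{\tilde{\xi}}
\def\tx{\tilde{x}}
\def\Prob{\mathrm{Prob}}
\def\E{\mathrm{E}}
\def\cR{\mathcal{R}}
\def\cH{\mathcal{H}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\sloppy

\title{Superlinear Capacity of the Smaller Layer of a Very Unequal Bidirectional Associative Memory, and Its Limit over All Output Functions of the Larger Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bidirectional associative memory (BAM) is a two-layer network that stores pattern pairs by the correlation rule. Its capacity is usually taken to be at most proportional to the size of the smaller layer. We determine how far the output function of the larger layer can raise the capacity for recall in the smaller layer. The smaller layer has $N$ sign units and the larger has $\kappa N$ units, where $(\ln\ln N)^2\ll\ln\kappa=O(\ln N)$. We require that keys with random errors and any overlap $m\ge m_0$, for fixed $0<m_0<1$, lead to the exact smaller-layer pattern with probability tending to one. The larger layer need not reproduce its own pattern. We prove that the best capacity is
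$N\exp[(1+o(1))\sqrt{\artanh(m_0)\ln\kappa}\,]$.
An explicit non-monotonic polynomial attains it in one round trip. No output function, however irregular, exceeds it in any number of steps. The limit is set by the reaction term of the crosstalk noise. We also give an example in which statistical neurodynamics without this term predicts retrieval while the network never moves.
\end{abstract}

\maketitle

\section{Introduction}

Bidirectional associative memory (BAM) \cite{Kosko88} consists of two layers joined by one matrix of correlation weights. A degraded pattern is presented to one layer as a key, and activity passes back and forth between the layers. Two quantities describe its performance. The storage capacity is the number of patterns that it can hold, and the basin of attraction is the range of keys that it can repair.

Kosko estimated the capacity to be below the size of the smaller layer \cite{Kosko88}. For layers of $N$ units, Haines and Hecht-Nielsen obtained an error-free capacity of order $N/\ln N$ \cite{Haines88}. When a small fraction of errors is allowed, Yanai {\it et al.} estimated about $0.22N$ \cite{Yanai91}, and the replica calculation of Tanaka {\it et al.} gives $0.1998N$ \cite{Tanaka00}; see also Kurchan {\it et al.} \cite{Kurchan94}. Shouno, Kido and Okada \cite{Shouno04} recovered $0.1998N$ by self-consistent signal-to-noise analysis and computed the basin by statistical neurodynamics. Barra {\it et al.} later examined unequal layers and replica symmetry breaking \cite{Barra23}. All these capacities are for threshold units, and none is more than a constant multiple of the smaller layer. In the autocorrelation model, non-monotonic output functions are known to raise the capacity by a constant factor \cite{Morita93,Shiino93}.

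The equations of Shouno {\it et al.} contain a general output function and general layer sizes, although their numerical comparison is made for equal layers. This raises the question of how much can be gained by using both freedoms together.

In this paper we answer the question for exact recall in a smaller layer of $N$ sign units, when the larger layer has $\kappa N$ units with $(\ln\ln N)^2\ll\ln\kappa=O(\ln N)$. The weights and the alternating update are unchanged. With the best output function in the larger layer, the loading rate $\alpha=p/N$ up to which random keys of every overlap $m\ge m_0$ are repaired satisfies
\begin{equation}
 \ln\alpha_c=(1+o(1))\sqrt{\artanh(m_0)\,\ln\kappa}.
 \label{eq:law}
\end{equation}
Thus $\alpha_c$ exceeds every power of $\ln N$ and stays below every power of $\kappa$. To our knowledge, neither a superlinear error-correcting capacity of this kind nor an upper bound of this form has been obtained for the correlation rule.

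Equation (\ref{eq:law}) has a short explanation. After one round trip, a unit receives a signal $S(m)$ toward the stored pattern and a reaction $\alpha S'(m)$ toward its own previous state. The function $S$ is odd, and it must be flat to relative accuracy $1/\alpha$ on $[m_0,1]$, or else the key freezes. This requires polynomial degree about $\ln\alpha/\artanh m_0$, and each degree costs a factor $\alpha$ in the size of the larger layer.

Several ingredients have precedents. The reaction term is present in the exact dynamics of Gardner {\it et al.} \cite{Gardner87}, and it is derived for BAM in \cite{Shouno04}. Strong self-coupling is known to create many fixed points without useful basins \cite{Folli17,Rocchi17}. Combining polynomial approximation with Hermite polynomials to undo Gaussian noise is a method from statistics \cite{Lepski99,Cai11}.

Other two-layer memories achieve large capacities with weights that are not given by the correlation rule for independent pairs \cite{Alemi17,Hoover24,Kafraj26}. The columns of the BAM matrix can also be viewed as data for overcomplete independent component analysis, where Anandkumar {\it et al.} recover far more sources than dimensions from good initial guesses \cite{AGJ14}. Their algorithm subtracts estimated second-moment terms, an operation absent from the BAM update. Our upper bound therefore concerns the network dynamics, and is not a bound for arbitrary decoders.

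Section \ref{sec:form} defines the model. Section \ref{sec:poly} constructs the output function, and Section \ref{sec:freeze} proves the matching bound. Section \ref{sec:result} combines them and compares the outcome with statistical neurodynamics. Two technical lemmas are proved in the appendices.

\section{Formulation}
\label{sec:form}

The first layer has $N$ units and the second has $M=\kappa N$ units. In the notation of \cite{Shouno04}, $c=1$ and $\tilde c=\kappa$. We put $\ell=\ln N$ and assume throughout that, as $N\to\infty$,
\begin{equation}
 \frac{\ln\kappa}{(\ln\ell)^2}\to\infty,\qquad \ln\kappa=O(\ell).
 \label{eq:regime}
\end{equation}
For example, $M$ may be any fixed power $N^\beta$ with $\beta>1$. Under (\ref{eq:regime}), for every fixed $\delta>0$, the quantity $\exp(\delta\sqrt{\ln\kappa})$ is $N^{o(1)}$ and eventually exceeds every power of $\ell$.

The $p=\alpha N$ pairs $\{\bm\xi^\mu,\bm\txi^\mu\}$ have independent uniform $\pm1$ components. The weights and the update rule are
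\begin{equation}
 J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\txi_j^\mu,\qquad
 \tx_j^{2t+1}=F\Big(\sum_{i=1}^N J_{ij}x_i^{2t}\Big),\qquad
 x_i^{2t+2}=\sgn\Big(\sum_{j=1}^M J_{ij}\tx_j^{2t+1}\Big).
 \label{eq:update}
\end{equation}
A first-layer unit with zero input keeps its state. The function $F:\mathbb R\to\mathbb R$ is arbitrary. It may depend on $N,M,p$ and $m_0$, but not on the patterns or the key. We write $\cR$ for the round trip $\bm x^{2t}\mapsto\bm x^{2t+2}$.

A {\it key with $d$ errors} is the vector $\bm x$ obtained by reversing a uniformly chosen set of $d$ components of $\bm\xi^1$. Its overlap is $m=1-2d/N$. It is {\it retrieved} if $\cR^t\bm x=\bm\xi^1$ for all large $t$. Probabilities refer to the patterns and the key. We fix $0<m_0<1$ and put
\[
 L=\artanh m_0,\qquad\text{so that}\qquad \cosh 2L=\frac{1+m_0^2}{1-m_0^2}.
\]

To separate signal from noise, let $u_\mu=\bm\xi^\mu\cdot\bm x/N$, $\bm u=(u_\mu)_{\mu\ge2}$ and $\sigma=|\bm u|$, where $|\cdot|$ is the Euclidean norm. The vector $\bm u$ is independent of $\bm\xi^1$, of $\bm x$ and of the second-layer patterns, and its law does not depend on $d$. Given $\bm u$, the second-layer inputs
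\[
 h_j=m\txi_j^1+Z_j,\qquad Z_j=\sum_{\mu\ge2}u_\mu\txi_j^\mu,
\]
are independent and identically distributed. The moment generating function of $Z_j$ is $\Lambda(z)=\prod_{\mu\ge2}\cosh(u_\mu z)$.

Put $v_\mu=\sum_j\txi_j^\mu F(h_j)$ and $\bm v=(v_\mu)_{\mu\ge2}$. The input that returns to unit $i$ is $\Phi_i/N$, where $\Phi_i=\sum_\mu\xi_i^\mu v_\mu$. Hence
\begin{equation}
 x_i\Phi_i=x_i\xi_i^1v_1+\Gamma+W_i,\qquad
 \Gamma=\bm u\cdot\bm v,\qquad
 W_i=\sum_{\mu\ge2}(x_i\xi_i^\mu-u_\mu)v_\mu .
 \label{eq:split}
\end{equation}
The three terms are the signal, the reaction and the remaining noise.

Condition on $\bm\xi^1$, $\bm x$, $\bm u$ and the second-layer patterns. Then $v_1$, $\bm v$ and $\Gamma$ are fixed. The vectors $(x_i\xi_i^\mu)_{i\le N}$, $\mu\ge2$, are independent, and each is uniform among the sign vectors with average $u_\mu$. Thus $W_i$ is a sum of independent centered terms, and Hoeffding's inequality gives
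\begin{equation}
 \Prob\big[\,|W_i|>s|\bm v|\,\big]\le2e^{-s^2/2}.
 \label{eq:hoeff}
\end{equation}

We write $\epsilon$ for any quantity of size $e^{-\Omega(\ell^2)}$, so that $\epsilon$ absorbs polynomial factors. Suppose that $p$ is at most polynomial in $N$. By the inequalities of Hoeffding and Bernstein, with probability $1-\epsilon$,
\begin{equation}
 \max_{\mu\ge2}|u_\mu|\le\frac{\ell}{\sqrt N},\qquad
 |\sigma^2-\alpha|\le\frac{\ell^2\sqrt p}{N}.
 \label{eq:typ}
\end{equation}

We also use four classical facts. Here $T_k$ is the Chebyshev polynomial, which satisfies $|T_k|\le1$ on $[-1,1]$ and $T_k(\cosh y)=\cosh ky$, and $Q$ is the upper tail of the standard normal law.
\begin{itemize}
\item {\it Markov's polynomial inequality} \cite{BE95}. If $P$ has degree at most $K$, then $\max_{[-1,1]}|P'|\le K^2\max_{[-1,1]}|P|$.
\item {\it Remez's inequality} \cite{BE95}. If a real polynomial $P$ of degree at most $k$ satisfies $|P|\le1$ on a subset of $[0,1]$ of measure at least $s>0$, then $\max_{[0,1]}|P|\le T_k(2/s-1)$.
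\item {\it The Cram\'er--Feller theorem} \cite{Feller43}. Let $W$ have variance $s^2$ and be a sum of independent centered terms, each bounded by $\delta s$. Then $\Prob[W>\theta s]=(1+o(1))Q(\theta)$, uniformly as $(1+\theta)^3\delta\to0$ with $\theta\ge0$.
\item {\it Negative association} \cite{JP83}. If $(W_1,\dots,W_N)$ is a sum of independent vectors, each a uniformly random permutation of a fixed list of numbers, then $\Prob[W_i\ge s\text{ for all }i]\le\prod_i\Prob[W_i\ge s]$.
\end{itemize}

\section{Retrieval with a polynomial output function}
\label{sec:poly}

We first choose the desired signal $S$ and then remove the smoothing caused by the crosstalk. For an odd real polynomial $S$, define
\begin{equation}
 F(h)=e^{-\alpha\partial^2/2}S(h)=\E\,S(h+i\sqrt\alpha\,G),
 \label{eq:F}
\end{equation}
where $\partial$ is differentiation and $G$ is standard normal. Every power series in $\partial$ terminates on a polynomial. The map (\ref{eq:F}) replaces each monomial by the corresponding Hermite polynomial of variance $\alpha$.

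\begin{lemma}
\label{lem:field}
Let $A=\max(\alpha,1)\le e^{O(\sqrt\ell)}$. Let $S$ be odd, of degree $K=O(\sqrt\ell)$, with $|S|\le2$ on $[-1,1]$, and let $F$ be given by (\ref{eq:F}). For a key of any overlap $m\in[0,1]$, with probability $1-\epsilon$, all $i$ satisfy
\begin{equation}
 \frac{\Phi_i}{M}=\xi_i^1S(m)+\big(\alpha x_i+O(\ell\sqrt A)\big)S'(m)
 +O\Big(N^{-1/5}+\frac{(\ell^3\sqrt A)^{K+1}}{\sqrt\kappa}\Big).
 \label{eq:field}
\end{equation}
\end{lemma}

\begin{pf}
The sum $\sum_{\mu\ge2}\xi_i^\mu u_\mu$ equals $x_i(p-1)/N$ plus $1/N$ times a sum of $(p-1)(N-1)$ independent signs. With probability $1-\epsilon$ it is therefore $\alpha x_i+O(\ell\sqrt A)$ for all $i$. Fix a key and first-layer patterns for which this and (\ref{eq:typ}) hold. Expectations below are over the second-layer patterns.

We first compute the mean. Put $S_u=\Lambda(\partial)F$, which is an odd polynomial. Averaging a polynomial over a shift $u\txi$ applies $\cosh(u\partial)$, and averaging it with weight $\txi$ applies $\sinh(u\partial)$. Hence
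\begin{equation}
 \E[\txi_j^1F(h_j)]=S_u(m),\qquad
 \E[\txi_j^\mu F(h_j)]=\tanh(u_\mu\partial)S_u(m)\quad(\mu\ge2).
 \label{eq:operator}
\end{equation}
For complex $|z|\le N^{1/10}$, (\ref{eq:typ}) gives
\[
 \ln\big(\Lambda(z)e^{-\alpha z^2/2}\big)
 =\tfrac12(\sigma^2-\alpha)z^2+O\Big(|z|^4\sum_{\mu\ge2}u_\mu^4\Big)=O(N^{-3/10+o(1)}).
\]
By Cauchy's estimate, the coefficient of $z^q$ in $\Lambda(z)e^{-\alpha z^2/2}-1$ has modulus at most $N^{-1/4-q/10}$, and the constant term vanishes. Markov's polynomial inequality gives $|S^{(q)}|\le2K^{2q}$ on $[-1,1]$. It follows that, on this interval,
\[
 |S_u-S|\le N^{-1/4},\qquad |S_u'-S'|\le K^2N^{-1/4},\qquad |S_u^{(q)}|\le3K^{2q}.
\]
The Taylor coefficients of $\tanh$ are bounded by $1$. The second expression in (\ref{eq:operator}) is thus $u_\mu S_u'(m)+O(K^6|u_\mu|^3)$. Since $\sum_{\mu\ge2}|u_\mu|^3\le N^{-1/2+o(1)}$, summing over $\mu$ shows that $\E\Phi_i/M$ equals the first two terms of (\ref{eq:field}) up to $O(N^{-1/5})$.

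We next bound the fluctuation. Taylor expansion at $0$ gives $|S(z)|\le6[K^2(1+|z|)]^K$ for complex $z$. Since $\E|G|^K\le K^{K/2}$,
\begin{equation}
 |F(h)|\le6\big[K^2(1+|h|+\sqrt{\alpha K})\big]^K.
 \label{eq:Fbound}
\end{equation}
Now $\Phi_i=\sum_jNJ_{ij}F(h_j)$ is a sum of $M$ independent terms. Except with probability $4e^{-\ell^2/2}$, we have $|NJ_{ij}|\le\ell\sqrt p$ and $|h_j|\le1+\ell\sigma$. In that case the $j$th term has modulus at most $\ell\sqrt p\,(\ell^3\sqrt A)^K$. In every case $|h_j|\le p$, so the term is at most $e^{O(\ell^{3/2})}$. Truncating the exceptional values therefore changes the mean by only $\epsilon$. Hoeffding's inequality for the truncated sum gives, with probability $1-\epsilon$,
\[
 \frac{|\Phi_i-\E\Phi_i|}{M}\le2\ell^2\sqrt{\frac pM}\,(\ell^3\sqrt A)^K
 \le\frac{(\ell^3\sqrt A)^{K+1}}{\sqrt\kappa}.
\]
A union bound over $i$ completes the proof.
\end{pf}

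To make the reaction $\alpha S'(m)$ small throughout $[m_0,1]$, we take
\begin{equation}
 S(m)=\frac1{I_k}\int_0^mT_k\Big(\frac{1+m_0^2-2y^2}{1-m_0^2}\Big)dy,
 \label{eq:S}
\end{equation}
with $I_k$ chosen so that $S(m_0)=1$. This polynomial is odd and has degree $K=2k+1$. The argument of $T_k$ decreases from $\cosh2L$ to $1$ on $[0,m_0]$, and from $1$ to $-1$ on $[m_0,1]$. For any fixed $L_2\in(0,L)$ it exceeds $\cosh2L_2$ on an interval of fixed length. Therefore
\begin{equation}
 \Omega(e^{2kL_2})\le I_k\le e^{2kL},\qquad
 |S'|\le\frac1{I_k}\ \text{ and }\ |S-1|\le\frac1{I_k}\ \text{ on }[m_0,1].
 \label{eq:flat}
\end{equation}
Since $S$ increases on $[0,m_0]$, we also have $|S|\le2$ on $[-1,1]$ for large $k$.

\begin{theorem}
\label{thm:lower}
Assume (\ref{eq:regime}), fix $0<L'<\artanh m_0$, and let $p\le N\exp\sqrt{L'\ln\kappa}$. There is an odd polynomial $F$ of degree $O(\sqrt{\ln\kappa})$ such that, for every $d$ with $1-2d/N\ge m_0$, a key with $d$ errors satisfies $\cR\bm x=\bm\xi^1$ with probability $1-e^{-\Omega(\ln^2N)}$. With probability of the same form, all $p$ first-layer patterns are fixed points of $\cR$.
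\end{theorem}

\begin{pf}
Put $a=\sqrt{L'\ln\kappa}$, so that $A\le e^a$, and choose $L'<L_1<L_2<L$. Use (\ref{eq:F}) and (\ref{eq:S}) with $k=\lceil a/(2L_1)\rceil$. By (\ref{eq:flat}), the second term of (\ref{eq:field}) is $O(\ell e^{a-aL_2/L_1})=o(1)$. Since $K=a/L_1+O(1)$ and $\ln\ell=o(a)$,
\[
 (\ell^3\sqrt A)^{K+1}\le\exp\Big[(1+o(1))\frac{a^2}{2L_1}\Big]
 =\kappa^{L'/(2L_1)+o(1)}=o(\sqrt\kappa).
\]
Thus $\Phi_i/M=\xi_i^1+o(1)$ for every $i$. The last assertion follows from the case $d=0$ and a union bound over the patterns.
\end{pf}

In this construction the first-layer inputs have modulus $(1+o(1))\kappa$, while the second-layer inputs are $o(\kappa)$ with probability $1-\epsilon$. Theorem \ref{thm:lower} therefore also holds with one output function common to both layers, as in \cite{Shouno04}. It suffices to use $F$ on $[-\kappa/2,\kappa/2]$ and $\sgn$ outside.

\section{Freezing under an arbitrary output function}
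\label{sec:freeze}

We now show that no other choice of $F$ improves the constant, even if the number of round trips is unlimited.

\begin{theorem}
\label{thm:upper}
Assume (\ref{eq:regime}) and fix $L'>\artanh m_0$. There is $\eta=\eta(m_0,L')>0$ such that the following holds for all large $N$. For every $p\ge N\exp\sqrt{L'\ln\kappa}$ and every $F:\mathbb R\to\mathbb R$, there is $d$ with $1-2d/N\ge m_0$ for which a key with $d$ errors fails to be retrieved with probability at least $\eta$.
\end{theorem}

The proof shows that either the reaction freezes many keys, or the signal is too weak to distinguish a stored pattern from a key with two errors. All estimates below are uniform in $F$, $p$, $d$ and typical $\bm u$.

\subsection{Preliminary reductions}

We may assume $p\le(NM)^2$. To see this, suppose that a key with one error is retrieved with probability at least $0.9$, since otherwise the theorem holds. For each matrix $J$, let $\mathcal A_J$ be the set of states to which at least half of their $N$ neighbors converge. Each state converges to at most one state, so $|\mathcal A_J|\le(2/N)2^N$. On the other hand, $\Prob[\bm\xi^1\in\mathcal A_J]\ge0.8$. By data processing, the mutual information satisfies $I(\bm\xi^1;J)\ge0.8\ln(N/2)-\ln2\ge1$. The patterns are independent and play symmetric roles. Hence $p\le\sum_\mu I(\bm\xi^\mu;J)\le H(J)\le NM\ln(p+1)$, which implies $p\le(NM)^2$.

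Let $b=2$ for odd $N$ and $b=4$ for even $N$. We call $\bm u$ {\it typical} if it satisfies (\ref{eq:typ}) and
\begin{equation}
 \sum_{\mu\ge2}\sin^2(u_\mu t)\ge\frac p{4\ell^2}
 \qquad\text{for }\frac{\sqrt N}\ell\le|t|\le\frac{\pi N}b.
 \label{eq:typ2}
\end{equation}
This has probability $1-o(1)$. Indeed, in this range $\E\sin^2(u_\mu t)=(1-\cos^N(2t/N))/2\ge1/(2\ell^2)$. The sum is $p$-Lipschitz in $t$, so Hoeffding's inequality on a grid of spacing $1/p$ gives (\ref{eq:typ2}).

From now on we condition on a typical $\bm u$, so that $\sigma^2=(1+o(1))\alpha$. We consider only even $d$ with $m\ge m_0$, and we write $f_d(\bm u)$ for the conditional probability that the key is not retrieved. For all these $d$, the inputs $h_j$ lie in the same lattice $1+\sum_{\mu\ge2}u_\mu+(b/N)\mathbb Z$. Let $\cH$ be the part of this lattice in $[-\ell\sigma,\ell\sigma]$, and let $P_m$ be the law of $h_j$. Hoeffding's inequality gives $P_m(\cH)\ge1-\epsilon$.

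Since $F$ may have rare large values, we clip it. Let $\tau\ge0$ be the smallest number with
\[
 M\,P_1(h\in\cH,\ |F(h)|>\tau)\le\tfrac1{10}.
\]
Let $g$ equal $F$ clipped to $[-\tau,\tau]$ on $\cH$, and let $g=0$ elsewhere. Define
\begin{equation}
 \|g\|^2=\sum_hP_1(h)g(h)^2,\qquad \nu^2=(p-1)M\|g\|^2.
 \label{eq:nu}
\end{equation}
The minimality of $\tau$ implies $\tau^2\le10M\|g\|^2$. The number $\nu$ is the scale of the noise due to the finite size of the second layer. We write $\bar v_1$, $\bar{\bm v}$ and $\bar\Gamma$ for $v_1$, $\bm v$ and $\Gamma$ with $F$ replaced by $g$.

Put $a=\sqrt{L'\ln\kappa}$, choose $L<L_1<L_2<L'$, and take an odd integer $K=2k+1=a/L_2+O(1)$. Set
\[
 r=3\ell/\sigma,\qquad B=e^{2kL_1},\qquad \omega=\min(\alpha,\sqrt N).
\]
For large $N$,
\begin{equation}
 r^{K+1}\sqrt{\alpha\kappa}\le\ell^{-30},\qquad 2\ell^3B\le\ell^{-30}\omega.
 \label{eq:param}
\end{equation}
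For the first inequality, the left side is at most $(4\ell)^{K+1}e^{-aK/2}\sqrt\kappa=\kappa^{(1-L'/L_2)/2+o(1)}$. For the second, $B=O(e^{aL_1/L_2})$ and $\omega\ge e^a$.

\subsection{The reaction is a polynomial in the overlap}

The next lemma says that only polynomial components of degree at most $K$ can rise above the noise $\nu$. It is proved in Appendix \ref{app:mean}.

\begin{lemma}
\label{lem:mean}
(a) On $\cH$ we have $P_m(h)=(1+o(1))P_1(h)$. For $d=2$ we have $|P_m(h)-P_1(h)|\le N^{-1/2}P_1(h)$ on $\cH$.

(b) There is an even real polynomial $D$ of degree at most $2k$, independent of $d$, with the following property. Put $D_*=\max_{[0,1]}|D|$ and $\Delta=N^{-9/10}D_*+\ell^{-30}\nu$. Then
\begin{equation}
 |\E\bar v_1|\le\frac{D_*}{\sigma^2}+O(\Delta),\qquad
 \E\bar\Gamma=D(m)+O(\Delta),\qquad
 |\E\bar{\bm v}|\le\frac{|D(m)|}\sigma+O(\Delta).
 \label{eq:means}
\end{equation}
\end{lemma}

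By part (a), $F(h_j)=g(h_j)$ for all $j$ with probability at least $0.9-o(1)$. If $\tau=0$, all second-layer outputs then vanish and the key does not move, so $f_2(\bm u)\ge1/2$. In the two lemmas below we assume $\tau>0$, and hence $\nu>0$.

Part (a) also gives $\E g(h_j)^2\le2\|g\|^2$. Note that $\bar\Gamma=\sum_jZ_jg(h_j)$, and that $|Z_j|\le\ell\sigma+1$ whenever $g(h_j)\ne0$. The variances of $\bar v_1$ and $\bar\Gamma$ are therefore $O(\ell^2\nu^2/N)$, and $\E|\bar{\bm v}-\E\bar{\bm v}|^2\le2\nu^2$. By Chebyshev's inequality, with probability $1-o(1)$,
\begin{equation}
 |\bar v_1|\le\frac{D_*}{\sigma^2}+O(\Delta),\qquad
 \bar\Gamma=D(m)+O(\Delta),\qquad
 |\bar{\bm v}|\le\frac{|D(m)|}\sigma+O(\Delta)+\ell\nu.
 \label{eq:conc}
\end{equation}

\begin{lemma}
\label{lem:freeze}
If $d\ge2$ and $|D(m)|\ge\ell^3(\nu+D_*/\omega)$, then $f_d(\bm u)\ge1/2$.
\end{lemma}

\begin{pf}
With probability at least $0.9-o(1)$, we have $F(h_j)=g(h_j)$ for all $j$, the bounds (\ref{eq:conc}) hold, and $\max_i|W_i|\le\ell|\bm v|$ by (\ref{eq:hoeff}). Then (\ref{eq:split}) gives, for all $i$,
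\[
 x_i\Phi_i=D(m)+O\Big(\frac{D_*}{\sigma^2}+\ell\Delta+\frac{\ell|D(m)|}\sigma+\ell^2\nu\Big)=(1+o(1))D(m).
\]
Thus $\cR\bm x=s\bm x$, where $s=\sgn D(m)$.

Reversing all second-layer patterns preserves their law and turns $\bm\Phi(\bm x)$ into $-\bm\Phi(-\bm x)$. Hence $\cR(-\bm x)=-s\bm x$ also has probability at least $0.9-o(1)$. When both events occur, the trajectory stays forever in $\{\bm x,-\bm x\}$. This set does not contain $\bm\xi^1$.
\end{pf}

If the reaction is not dominant, we use the following comparison, which is proved in Appendix \ref{app:weak}.

\begin{lemma}
\label{lem:weak}
If $D_*\le\ell^{-30}\omega\nu$ and $|D(1-4/N)|\le2\ell^3\nu$, then $f_0(\bm u)\ge0.01$ or $f_2(\bm u)\ge0.4$.
\end{lemma}

\begin{pf}[Proof of Theorem \ref{thm:upper}]
Let $\bm u$ be typical and $\tau>0$. Put $m_1=\tanh L_1>m_0$ and $\eta_1=(m_1^2-m_0^2)/10$.

Suppose first that $D_*\ge2\ell^3B\nu$. The function $D(\sqrt y)$ is a polynomial of degree at most $k$ in $y$. The set of $y\in[0,1]$ on which its modulus is at most $D_*/B$ has measure less than $1-m_1^2$. Otherwise Remez's inequality would give
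\[
 D_*\le\frac{D_*}B\,T_k\Big(\frac{1+m_1^2}{1-m_1^2}\Big)=\frac{D_*}B\cosh(2kL_1)<D_*.
\]
Consequently $\{m\in[m_0,1]:|D(m)|>D_*/B\}$ has length at least $(m_1^2-m_0^2)/2$. It consists of $O(K)$ intervals, so it contains $1-2d/N$ for at least $\eta_1N$ even values $d\ge2$. At these overlaps $|D(m)|\ge2\ell^3\nu$, and (\ref{eq:param}) gives $|D(m)|\ge2\ell^3D_*/\omega$. Lemma \ref{lem:freeze} yields $f_d(\bm u)\ge1/2$ for each of them.

Suppose next that $D_*<2\ell^3B\nu$. Then $D_*\le\ell^{-30}\omega\nu$ by (\ref{eq:param}). If $|D(1-4/N)|\ge2\ell^3\nu$, Lemma \ref{lem:freeze} applies with $d=2$. Otherwise Lemma \ref{lem:weak} applies.

In every case, including $\tau=0$, a typical $\bm u$ satisfies
\[
 f_0(\bm u)+f_2(\bm u)+\frac1N\sum_df_d(\bm u)\ge\min(0.01,\eta_1/2),
\]
where the sum is over even $d$ with $m\ge m_0$. We average over $\bm u$, whose law is the same for all $d$. Some $d$ then has failure probability at least $\eta=\frac14\min(0.01,\eta_1/2)$.
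\end{pf}

\section{Result}
\label{sec:result}

Let $p_c(m_0)$ be the largest $p$ for which some $F$ in (\ref{eq:update}) retrieves a key of each overlap $m\ge m_0$ with probability at least $1-1/\ln N$. Letting $L'$ approach $L$ in Theorems \ref{thm:lower} and \ref{thm:upper} gives the capacity.

\begin{corollary}
Under (\ref{eq:regime}), for every fixed $0<m_0<1$,
\[
 p_c(m_0)=N\exp\Big[(1+o(1))\sqrt{\artanh(m_0)\ln\kappa}\,\Big].
\]
\end{corollary}

The two theorems also give the best basin at a given load. If $\alpha>1$ and $(\ln\alpha)^2/\ln\kappa\to\gamma\in(0,\infty)$, the critical overlap is
\begin{equation}
 m_c=\tanh\gamma .
\end{equation}
For $m_0>m_c$, some output function retrieves keys throughout $[m_0,1]$ with probability tending to one. For $m_0<m_c$, none does. This curve is the counterpart, for very unequal layers and the best $F$, of the basin diagram in Fig.~4 of \cite{Shouno04}.

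The limit arises because one function must serve a whole range of overlaps. For one known overlap $m_*\in(0,1)$, the cubic $S(m)=3m_*^2m-m^3$ has $S'(m_*)=0$ and $S(m_*)>0$. By Lemma \ref{lem:field}, one round trip sends a key of overlap $m_*+O(1/N)$ to $\bm\xi^1$ with probability $1-\epsilon$ at $\alpha=\exp(C\sqrt{\ln\kappa})$, for every fixed $C$.

We finally compare with statistical neurodynamics. The reaction term appears in the noise expansion of \cite{Shouno04}, but it is not kept in the evolution equations there. Apply those equations to the output function (\ref{eq:F}). In the first round trip there is no earlier noise to correlate with, so every $n$-step analysis predicts the same new overlap,
\begin{equation}
 \erf\left(\frac{S(m)}{\sqrt{2\alpha\,[S'(m)^2+\tilde q/\kappa]}}\right),
 \qquad \tilde q=\E F(m+\sqrt\alpha\,G)^2 .
 \label{eq:sn}
\end{equation}
This formula asks only for $|S'|\ll\alpha^{-1/2}$, whereas (\ref{eq:field}) asks for $|S'|$ of order $\alpha^{-1}$ or less.

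The difference can be made explicit. Fix $L<L'<2L$ and $L'/2<L_1<L_2<L$. Take $p=\lceil N\exp\sqrt{L'\ln\kappa}\,\rceil$, and use (\ref{eq:S}) with $k=\lceil\ln\alpha/(4L_1)\rceil$. By (\ref{eq:flat}), $\alpha S'(m)^2\to0$ on $[m_0,1]$. By (\ref{eq:Fbound}),
\[
 \alpha\tilde q\le(\ell^3\sqrt\alpha)^{2K+2}=\kappa^{L'/(2L_1)+o(1)}=o(\kappa).
\]
So (\ref{eq:sn}) tends to $1$ for all $m\ge m_0$.

Now take the smallest admissible overlap, $m=m_0+O(1/N)$. Here $S'(m)=(1-o(1))/I_k$ and $I_k=O(\alpha^{L/(2L_1)})=o(\alpha)$, so $\alpha S'(m)\to+\infty$. By Lemma \ref{lem:field}, the key is a fixed point with probability $1-\epsilon$. The predicted overlap after one round trip tends to $1$, while the true overlap stays at $m_0+o(1)$ forever. This example lies outside the equal-layer setting in which the equations of \cite{Shouno04} were compared with simulations, and it does not contradict that comparison.

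\section{Conclusion}

We determined the best capacity for exact recall from random keys in the smaller, sign-valued layer of a very unequal BAM, to leading order in $\ln\alpha$. A polynomial output function in the larger layer raises the capacity above the size of the smaller layer by an unbounded factor, with no change in the correlation rule. Chebyshev polynomials give the construction, and their extremal property shows that no output function and no number of steps improves it.

The result is asymptotic and assumes (\ref{eq:regime}). It does not cover a bounded layer ratio, analog units in the smaller layer, adversarial keys, or recall of the larger-layer pattern.

\appendix

\section{Detailed evaluation of the mean inputs}
\label{app:mean}

We prove Lemma \ref{lem:mean}. Since $F$ may vary on the scale of the lattice, we need estimates with small relative error at each point $h\in\cH$.

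By (\ref{eq:typ}), $\sum_{\mu\ge2}u_\mu\tanh(u_\mu\lambda)=(1+o(1))\sigma^2\lambda$ for $|\lambda|\le2\ell/\sigma$. We can therefore choose $\lambda$ in this range so that the sum equals $h$. Put $z=\lambda+it$ and
\[
 \psi(t)=\frac{\Lambda(z)e^{-zh}}{\Lambda(\lambda)e^{-\lambda h}},\qquad
 w(h)=\frac{b\,\Lambda(\lambda)e^{-\lambda h}}{\sqrt{2\pi}\,N\sigma}.
\]
Fourier inversion on the lattice gives
\begin{equation}
 P_m(h)=w(h)\frac\sigma{\sqrt{2\pi}}\int_{|t|\le\pi N/b}\cosh(mz)\,\psi(t)\,dt.
 \label{eq:inv}
\end{equation}
The formula for $\E[\txi_j^1;h_j=h]$ has $\sinh(mz)$ in place of $\cosh(mz)$. The formula for $\E[\txi_j^\mu;h_j=h]$, $\mu\ge2$, has $\sinh(u_\mu z)$ in place of the factor $\cosh(u_\mu z)$ of $\Lambda(z)$.

From $|\cosh(uz)|^2=\cosh^2(u\lambda)-\sin^2(ut)$ we obtain
\[
 |\psi(t)|\le\exp\Big(-\frac13\sum_{\mu\ge2}\sin^2(u_\mu t)\Big).
\]
For $|t|\le\sqrt N/\ell$ we have $|u_\mu t|\le1$, and this bound is at most $e^{-\sigma^2t^2/5}$. For the remaining $t$ it is at most $e^{-p/(12\ell^2)}$, by (\ref{eq:typ2}). Replacing one factor by $\sinh(u_\mu z)$ changes these bounds by at most a constant factor, since $|\sinh(uz)|\le\cosh(u\lambda)$. In all three formulas, the range $|t|>\ell/\sigma$ thus contributes at most $\epsilon\,w(h)$.

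For $|t|\le\ell/\sigma$ we have $|z|\le r=o(1)$. The choice of $\lambda$ removes the linear term of $\ln\psi$, and Taylor's formula gives
\[
 \ln\psi(t)=-\tfrac12\sigma^2t^2\big(1+O(\ell^2r^2/N)\big)=-\tfrac12\sigma^2t^2+o(1).
\]
Let $\rho_h$ be the complex measure $(\sigma/\sqrt{2\pi})\psi(t)\,dt$ on the segment $z=\lambda+it$, $|t|\le\ell/\sigma$. Its mass and its total variation are both $1+o(1)$. Its moments are real, because $\psi(-t)=\overline{\psi(t)}$. Neither $w(h)$ nor $\rho_h$ depends on $d$. We have shown that
\begin{align}
 P_m(h)&=w(h)\Big[\int\cosh(mz)\,d\rho_h+O(\epsilon)\Big],\label{eq:rep0}\\
 \E[\txi_j^1;h_j=h]&=w(h)\Big[\int\sinh(mz)\,d\rho_h+O(\epsilon)\Big],\label{eq:rep1}\\
 \E[\txi_j^\mu;h_j=h]&=w(h)\Big[\int\cosh(mz)\tanh(u_\mu z)\,d\rho_h+O(\epsilon)\Big].\label{eq:rep2}
\end{align}
Equation (\ref{eq:rep0}) gives $P_m(h)=(1+o(1))w(h)$ and $|P_m(h)-P_1(h)|\le w(h)\,O(1-m+\epsilon)$. This proves part (a).

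For part (b), put $\rho=\sum_{h\in\cH}g(h)w(h)\rho_h$. It is supported in $|z|\le r$, and by the Cauchy--Schwarz inequality its total variation is at most $2\|g\|$. Let $\cS(m)=\int\sinh(mz)\,d\rho$, let $S$ be the Taylor polynomial of $\cS$ of degree $K$ at $0$, and define
\[
 D=M\sigma^2S'.
\]
For every $q\ge0$ and $|m|\le1$ we have $|\cS^{(q)}(m)-S^{(q)}(m)|\le4\|g\|r^{K+1}$. Since $M\sigma^2\|g\|=O(\nu\sqrt{\alpha\kappa})$, (\ref{eq:param}) gives
\begin{equation}
 M\sigma^2\,|\cS^{(q)}(m)-S^{(q)}(m)|=O(\ell^{-30}\nu),
 \label{eq:taylor}
\end{equation}
uniformly in $q$.

By (\ref{eq:rep1}), $\E\bar v_1=M\cS(m)+O(\epsilon\nu)$. Since $S(0)=0$, we have $M|S(m)|\le D_*/\sigma^2$. The first bound in (\ref{eq:means}) follows.

Write $\tanh y=\sum_{q\text{ odd}}t_qy^q$, where $t_1=1$ and $|t_q|\le1$. By (\ref{eq:rep2}),
\[
 \E\bar v_\mu=M\sum_{q\text{ odd}}t_qu_\mu^q\,\cS^{(q)}(m)+O(\epsilon\nu).
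\]
Markov's polynomial inequality gives $M\sigma^2|S^{(q)}(m)|\le K^{2(q-1)}D_*$, and we have $u_\mu^2K^4\le N^{-9/10}$. Together with (\ref{eq:taylor}), this yields
\[
 \E\bar v_\mu=\frac{u_\mu}{\sigma^2}\big(D(m)+O(\Delta)\big)+O(\epsilon\nu)\qquad(\mu\ge2).
\]
Taking the inner product with $\bm u$ gives the second statement of (\ref{eq:means}), and taking the norm gives the third. \hfill$\square$

\section{Comparison of a pattern with a nearby key}
\label{app:weak}

We prove Lemma \ref{lem:weak}. Let $d\in\{0,2\}$ and put $D_1=D(1)$. The hypotheses imply that $\Delta$ and $D_*/\sigma^2$ are $O(\ell^{-30}\nu)$. Markov's polynomial inequality gives $|D(1-4/N)-D_1|\le4K^2D_*/N=O(\ell^{-30}\nu)$. By (\ref{eq:means}) and (\ref{eq:conc}), with probability $1-o(1)$,
\begin{equation}
 |\bar v_1|+|\bar\Gamma-D_1|+|\E\bar{\bm v}|=O(\ell^{-30}\nu).
 \label{eq:small}
\end{equation}
Define $X,\bar X\ge0$ by
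\[
 X^2=(p-1)\sum_jF(h_j)^2,\qquad \bar X^2=(p-1)\sum_jg(h_j)^2\le X^2.
\]
The first two steps show that, with probability $1-o(1)$,
\begin{equation}
 |v_1|+|\Gamma-D_1|+\big|\,|\bm v|-X\big|+\max_{\mu\ge2}|v_\mu|\le\ell^{-10}(\nu+X).
 \label{eq:claim}
\end{equation}

\medskip\noindent{\it Step 1: the clipped outputs.}
Let $\bm y_j=(\txi_j^\mu)_{\mu\ge2}$ and $\bm Y_j=g(h_j)\bm y_j-\E\bar{\bm v}/M$. The $\bm Y_j$ are independent and centered. Their common covariance $\Sigma$ has trace at most $2(p-1)\|g\|^2$. For a unit vector $\bm e$, we split according to whether $|\bm e\cdot\bm y_j|\le\ell$ and obtain
\[
 \bm e^{\mathrm T}\Sigma\bm e\le2\ell^2\|g\|^2+\tau^2\epsilon\le3\ell^2\|g\|^2.
\]
It follows that
\[
 \E\Big(\sum_{j\ne j'}\bm Y_j\cdot\bm Y_{j'}\Big)^2\le2M^2\Tr\Sigma^2\le\frac{12\ell^2\nu^4}{p-1}.
\]
Thus $|\sum_j\bm Y_j|^2=\sum_j|\bm Y_j|^2+O(N^{-2/5}\nu^2)$ with probability $1-o(1)$. By the triangle inequality, $(\sum_j|\bm Y_j|^2)^{1/2}$ differs from $\bar X$ by at most $|\E\bar{\bm v}|$.

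Each coordinate of $\sum_j\bm Y_j$ has variance at most $2M\|g\|^2$, and its summands are bounded by $2\tau\le7\sqrt M\|g\|$. By Bernstein's inequality, all coordinates have modulus at most $\ell^2\nu/\sqrt{p-1}$ with probability $1-\epsilon$. Using (\ref{eq:small}), we conclude that
\begin{equation}
 |\bar{\bm v}|=\bar X+O(\ell^{-30}\nu),\qquad \max_{\mu\ge2}|\bar v_\mu|=O(\ell^{-30}\nu).
 \label{eq:step1}
\end{equation}

\medskip\noindent{\it Step 2: the rare large outputs.}
Let $\delta_j=F(h_j)-g(h_j)$, so that $|\delta_j|\le|F(h_j)|$. The expected number of nonzero $\delta_j$ is at most $1/10+o(1)$. With probability $1-o(1)$ there are at most $\ell$ of them, and then
\[
 \sum_j|\delta_j|\le X\sqrt{\ell/(p-1)}.
\]
The vector $\bar{\bm v}^{(j)}=\bar{\bm v}-g(h_j)\bm y_j$ is independent of $\bm y_j$. By Hoeffding's inequality, with probability $1-\epsilon$, all $j\ne j'$ satisfy
\[
 |Z_j|\le\ell\sigma,\qquad |\bm y_j\cdot\bm y_{j'}|\le\ell\sqrt p,\qquad
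 |\bm y_j\cdot\bar{\bm v}^{(j)}|\le\ell\,|\bar{\bm v}^{(j)}|.
\]
By (\ref{eq:step1}), $|\bar{\bm v}^{(j)}|=O(\nu+X)$. Restoring the $\delta_j$ therefore changes $v_1$, $\Gamma$ and each $v_\mu$ by $O(N^{-2/5}X)$. Expanding $|\bar{\bm v}+\sum_j\delta_j\bm y_j|^2$ gives
\[
 |\bm v|^2=|\bar{\bm v}|^2+(p-1)\sum_j\big(2\delta_jg(h_j)+\delta_j^2\big)+O\big(N^{-2/5}(\nu+X)^2\big).
\]
The middle term equals $X^2-\bar X^2$. By (\ref{eq:step1}), $|\bm v|^2=X^2+O(\ell^{-30}(\nu+X)^2)$. Together with (\ref{eq:small}), this proves (\ref{eq:claim}).

\medskip\noindent{\it Step 3: the stored pattern.}
Define $\theta$ by $NQ(\theta)=1/2$, so that $\theta=(1+o(1))\sqrt{2\ell}$. Under the conditioning described after (\ref{eq:split}), the variance of $W_i$ is $|\bm v|^2(1+O(\ell^2/N))$. Suppose that $\bm v\ne0$ and $\max_{\mu\ge2}|v_\mu|=O(\ell^{-10})|\bm v|$. The Cram\'er--Feller theorem then gives
\begin{equation}
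 \Prob\big[W_i<-\theta'|\bm v|\,\big]=\frac{1+o(1)}{2N}
 \qquad\text{for }\theta'=\theta+O(\ell^{-2}).
 \label{eq:cramer}
\end{equation}

Put $X_*=\max(D_1/\theta,\nu/2)$ and take $d=0$. If $X\ge X_*$ and (\ref{eq:claim}) holds, then (\ref{eq:cramer}) applies and $v_1+\Gamma\le(\theta+\ell^{-2})|\bm v|$. For $\bm\xi^1$ to be a fixed point, every $W_i$ must be at least $-(\theta+\ell^{-2})|\bm v|$. By negative association, this has conditional probability at most $e^{-1/2}+o(1)<0.7$. A pattern that is not a fixed point is not retrieved. Hence $f_0(\bm u)\ge0.01$ if $\Prob[X\ge X_*]\ge1/20$.

It remains to treat the case in which $\Prob[X\ge X_*]<1/20$ for $d=0$. For $d=0$ we have $\E\bar X^2=\nu^2$ and $\E\bar X^4\le\nu^4+(p-1)\tau^2\nu^2\le11\nu^4$. The Paley--Zygmund inequality gives
\[
 \Prob[X\ge\nu/2]\ge\frac{(3/4)^2}{11}>\frac1{20}.
\]
Thus $X_*>\nu/2$ in the remaining case, and so $D_1=\theta X_*$.

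\medskip\noindent{\it Step 4: the key with two errors.}
Couple the inputs $h_j$ for $d=0$ with the inputs $h_j'$ for $d=2$ maximally, and independently over $j$. By Lemma \ref{lem:mean}(a),
\[
 \Prob[h_j'=h,\ h_j'\ne h_j]\le N^{-1/2}P_1(h)\qquad(h\in\cH).
\]
With probability $1-o(1)$, every mismatched index therefore has $F(h_j')=g(h_j')$. The expected sum of $(p-1)g(h_j')^2$ over these indices is at most $N^{-1/2}\nu^2$. So, with probability $1-o(1)$, passing from $d=0$ to $d=2$ increases $X^2$ by at most $N^{-1/4}\nu^2$.

For $d=2$ we thus have both $X\le(1+\ell^{-10})X_*$ and (\ref{eq:claim}) with probability at least $0.95-o(1)$. On this event,
\[
 \Gamma-|v_1|\ge(\theta-O(\ell^{-10}))X_*,\qquad
 |\bm v|\le(1+O(\ell^{-10}))X_*,\qquad
 \max_{\mu\ge2}|v_\mu|=O(\ell^{-10})X_*.
\]
If $|\bm v|\ge X_*/2$, then $x_i\Phi_i\le0$ implies $W_i<-(\theta-\ell^{-2})|\bm v|$, which has probability $(1+o(1))/(2N)$ by (\ref{eq:cramer}). If $|\bm v|<X_*/2$, then (\ref{eq:hoeff}) bounds the probability of $x_i\Phi_i\le0$ by $N^{-4+o(1)}$. By a union bound over $i$, the key is a fixed point with conditional probability at least $1/2-o(1)$. It differs from $\bm\xi^1$, so $f_2(\bm u)\ge0.95/2-o(1)\ge0.4$. \hfill$\square$

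\end{document}
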